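\documentclass[a4paper,11pt]{amsproc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newcommand{\re}{\mathbb{R}}
\newcommand{\ze}{\mathbb{Z}}
\newcommand{\co}{\mathbb{C}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Fo}{\mathsf{F}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\disc}{disc}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Newt}{Newt}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\title[A sharp entropy threshold for quantization]{A sharp entropy threshold for quantization under time-invariant convex error bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask which error bounds can be guaranteed when an arbitrary real sequence is quantized to integers. Let $K$ be a compact, convex, shift-invariant set of error sequences, and let $h(K)$ be the exponential growth rate of the volumes of its finite windows. If every signal has a quantization with error in $K$, then $h(K)\geq0$. We prove that $h(K)\geq1$ is sufficient, and that neither constant can be improved. Similarly, every integrable stationary noise with entropy rate at least $1$ dominates, in the convex order, the error of a randomized quantization of any given signal. For signals of finite length, we characterize within the factor $\pi\sqrt e$ the frequency-by-frequency Fourier error bounds that can be met for all signals. These are existence theorems: we do not obtain causal or efficient quantizers.
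\end{abstract}

\maketitle

\section{Introduction}

Noise shaping makes the quantization error small where it matters, at the cost of making it larger elsewhere. If the rounding errors are modeled as white noise, the possible trade-offs are described by the theorem of Gerzon and Craven \cite{GC}: the only constraint on the noise spectrum is a lower bound on the mean of its logarithm. Nakamura \cite{N} stressed that such a model gives no guarantee for an individual signal, and he used the Haar basis to construct a quantization with small low frequency error for every input. The deterministic theory of $\Sigma\Delta$ modulation (see, e.g., \cite{DD,G,DGK}) also proceeds by constructing particular schemes and estimating their errors. Here we prescribe the error bound first, and ask whether it can be met for every signal. We show that for time-invariant convex bounds the answer is decided by entropy, up to a margin of one nat per sample, and that this margin is sharp.

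We begin with signals $f=(f[j])\in\re^\ze$, on which no assumption is made. A \textit{quantization}\/ of $f$ is a sequence $g\in\ze^\ze$, and its \textit{error}\/ is $f-g$. An \textit{error bound}\/ is a nonempty convex set $K\subset\re^\ze$ which is compact in the product topology and invariant under all time shifts. For example, we may bound the peak error and, at the same time, the peaks or local energies of any number of filtered versions of the error, with summable filters. We call $K$ \textit{attainable}\/ if every $f\in\re^\ze$ has a quantization with $f-g\in K$.

Let $K_n\subset\re^n$ be the projection of $K$ to the times $1,\dots,n$. Since $K_{n+m}\subset K_n\times K_m$, we can define
\[
h(K)=\lim_{n\to\infty}\frac1n\log\vol K_n=\inf_n\frac1n\log\vol K_n\in[-\infty,\infty).
\]
Logarithms are natural unless a base is shown. Our main result is the following.

\begin{thm}\label{thm-main}
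Let $K$ be an error bound. If $K$ is attainable, then $h(K)\geq0$. If $h(K)\geq1$, then $K$ is attainable. Neither of the constants $0$ and $1$ can be improved.
\end{thm}

\begin{rem}
The necessary condition is a volume count, and the content of the theorem is the sufficient condition. Since $h(tK)=h(K)+\log t$, we obtain
\[
e^{-h(K)}\leq\inf\{t>0\mid tK\text{ is attainable}\}\leq e\cdot e^{-h(K)}.
\]
Thus the volume count is correct to within $\log_2e\approx1.44$ bits of resolution, however many constraints are imposed simultaneously.
\end{rem}

The same threshold applies to statistical noise models. We write $h(X)$ for the differential entropy of a random vector. For integrable random vectors or sequences, $Y\preceq X$ denotes the \textit{convex order}: $\Ex\Phi(Y)\leq\Ex\Phi(X)$ for every real convex function $\Phi$ of finitely many coordinates.

\begin{thm}\label{thm-noise}
Let $X=(X[j])_{j\in\ze}$ be a stationary process such that $\Ex|X[0]|<\infty$ and $h(X[1],\dots,X[n])\geq n$ for all $n$. Then for every $f\in\re^\ze$ there is a random $g\in\ze^\ze$ such that $f-g\preceq X$. The entropy rate $1$ cannot be replaced by a smaller constant.
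\end{thm}

\begin{rem}
Suppose that some quantizer produces an integrable stationary error $X$ when the input samples are independent and uniform on $[0,1]$. Each window of $X$ is uniform modulo the integers, so its density is at most $1$ and its entropy is nonnegative. Hence Theorem~\ref{thm-noise} applies to $eX$. In this sense, the performance of a quantizer on white noise can be reproduced on every signal, for all convex measures of distortion at once, at the cost of a factor $e$ in amplitude. For Gaussian $X$ with spectral density $S$, the hypothesis reads $\int_0^1\log S\geq\log(e/2\pi)$, which has the form of the Gerzon--Craven condition.
\end{rem}

As an illustration, we combine a peak bound with a low frequency bound.

\begin{cor}\label{cor-band}
Let $0<\beta<1$, and let $\psi\in\ell^1(\ze)$ satisfy $\sum_j\psi[j]e^{-2\pi ij\omega}=0$ for $\beta/2\leq|\omega|\leq1/2$. Let $R>e/2$ and $\varepsilon=R(e/2R)^{1/\beta}$. Then every $f\in\re^\ze$ has a quantization such that
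\[
\|f-g\|_\infty\leq R+\varepsilon,\qquad\|\psi*(f-g)\|_\infty\leq\varepsilon\|\psi\|_1.
\]
\end{cor}

\begin{rem}
Since $e<3$, this covers one-bit quantization. If $\|f-\frac12\|_\infty\leq\rho$ and $e<2R<3-2\rho$, then $g\in\{0,1\}^\ze$ for small $\beta$, and $\varepsilon=R\,2^{-r/\beta}$ with $r=\log_2(2R/e)$. As $\rho\to0$ we can take $r$ close to $\log_2(3/e)\approx0.142$. The causal schemes of \cite{DGK} have $r\approx0.102$.
\end{rem}

We turn to signals of finite length $n$, as in \cite{N}, and regard the time as an element of $\ze/n\ze$. We set
\[
\Fo f[\xi]=\frac1n\sum_{j=1}^ne^{-2\pi ij\xi/n}f[j],\qquad\xi\in\Xi=(-n/2,n/2]\cap\ze.
\]
A \textit{mask}\/ is a function $w:\Xi\to(0,\infty)$ such that $w[-\xi]=w[\xi]$ whenever $\pm\xi\in\Xi$. Let $\mu(w)$ be the least $t$ such that every $f\in\re^n$ has a quantization $g\in\ze^n$ with $|\Fo(f-g)[\xi]|\leq t\,w[\xi]$ for all $\xi\in\Xi$.

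At finite length there is one condition for each factor of $x^n-1$. For a nonconstant monic divisor $P$ of $x^n-1$ in $\ze[x]$, let $\disc P$ be its discriminant and $\Xi_P=\{\xi\in\Xi\mid P(e^{2\pi i\xi/n})=0\}$. We define
\[
\kappa(w)=\max_P\biggl(|\disc P|^{1/2}\prod_{\xi\in\Xi_P}\frac1{n\,w[\xi]}\biggr)^{1/\deg P}.
\]

\begin{thm}\label{thm-mask}
For every $n$ and every mask $w$,
\[
\frac1{\sqrt{2\pi}}\,\kappa(w)\leq\mu(w)\leq\sqrt{\frac{\pi e}2}\,\kappa(w).
\]
\end{thm}

For $n=2^N$, $N\geq1$, there is a simpler criterion, which comes with a bound on the peak error. For $k=0,\dots,N$, let $\Xi_k$ be the set of $\xi\in\Xi$ such that $e^{2\pi i\xi/n}$ has order $2^k$. It has $d_k$ elements, where $d_0=1$ and $d_k=2^{k-1}$ for $k\geq1$.

\begin{thm}\label{thm-dyadic}
Let $n=2^N$, and let $w$ be a mask such that
\begin{equation}\label{eq-levels}
\biggl(\prod_{\xi\in\Xi_k}w[\xi]\biggr)^{1/d_k}\geq2^{-N}\sqrt{d_k},\qquad k=0,\dots,N.
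\end{equation}
Set $\sigma_k^2=\sum_{\xi\in\Xi_k}w[\xi]^2$. Then every $f\in\re^n$ has a quantization such that
\[
|\Fo(f-g)[\xi]|\leq4w[\xi]\quad(\xi\in\Xi),\qquad\|f-g\|_\infty\leq4\sum_{k=0}^N\sigma_k.
\]
In particular, every $f$ has a quantization with $\|f-g\|_\infty\leq30$ and
\begin{equation}\label{eq-low}
|\Fo(f-g)[\xi]|\leq30\cdot2^{-N/2}\exp\biggl(-\frac{2^N}{N|\xi|}\biggr),\qquad\xi\neq0.
\end{equation}
\end{thm}

\begin{rem}
Condition \eqref{eq-levels} is necessary for $\mu(w)\leq1$, up to the factor $\sqrt{2\pi}$. This follows from Theorem~\ref{thm-mask} with $P=x-1$ and $P=x^{d_k}+1$, since $|\disc(x^d+1)|=d^d$. For $k\geq1$ the thresholds $2^{-N+(k-1)/2}$ are exactly the bounds obtained in \cite{N} for the Haar coefficients. The Fourier estimate of \cite{N} is $\frac{\pi^2}4s$, where $s=N|\xi|/2^N$, with peak error less than $1$. In \eqref{eq-low} it becomes $30\cdot2^{-N/2}e^{-1/s}$, with a larger but still bounded peak error. No regularity of $w$ is needed, and there are no boundary terms of the kind that arise for $\Sigma\Delta$ modulation on a circle \cite{GKK}.
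\end{rem}

All these results follow from a theorem on lattices. Let $\Lambda$ be a full-rank lattice in a Euclidean space $V$ of dimension $d$, with covolume $\det\Lambda$. A \textit{lattice subspace}\/ is a subspace $E$ spanned by vectors of $\Lambda$, and $P_E$ is the orthogonal projection to it. We allow $E=0$, in which case $h(P_EX)=0$.

\begin{thm}\label{thm-lattice}
Let $\Gamma$ be a group of linear isometries of $V$ preserving $\Lambda$. Let $X$ be a bounded random vector in $V$ with $\Gamma$-invariant law and finite entropy. Suppose that
\begin{equation}\label{eq-hyp}
h(X)-h(P_EX)\geq\dim E^\perp+\log\det(P_{E^\perp}\Lambda)
\end{equation}
for every $\Gamma$-invariant lattice subspace $E\neq V$. Then for every $u\in V$ there is a random vector $Y\in u+\Lambda$ with $Y\preceq X$.

In particular, if $0$ and $V$ are the only invariant lattice subspaces, then $K+\Lambda=V$ for every $\Gamma$-invariant convex body $K$ with $\vol K\geq e^d\det\Lambda$.
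\end{thm}

\begin{rem}
The closest earlier work is the proof of the subspace flatness conjecture by Wang and Xue \cite{WX}, who also report a proof by Song and Zhang. Adapting a method developed for Fujita's conjecture, they use orders of vanishing of Laurent polynomials to bound covering radii by volumes of projections. Such a bound must in general lose a factor of order $\log d$, which is too much for Theorem~\ref{thm-main}, where $d\to\infty$. Letwin, Reis and Rothvoss \cite{LRR} bound covering radii by Gaussian means under a stability condition on the lattice. Ercan \cite{E} studies rounding in the convex order, building on the solution of the Koml\'os problem \cite{GFL}.

Our proof also uses orders of vanishing. The number $1/\tau$ in Section~\ref{sec-lattice} is a version of the stability threshold of \cite{FO,BJ}, and the minimal center argument in Lemma~\ref{lem-center} is adapted from Zhuang \cite{Z}. The cosine density in Section~\ref{sec-Fourier} is the one used in \cite{SV,GFL}.
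\end{rem}

\section{Proof of Theorems~\ref{thm-main} and \ref{thm-noise}}

We assume Theorem~\ref{thm-lattice} in this section and the next. Let $I\subset\ze$ be a finite interval. We call an integrable random vector $X$ in $\re^I$ \textit{admissible}\/ if for every $u\in\re^I$ there is a random vector $Y\in u+\ze^I$ with $Y\preceq X$.

Admissibility is preserved by uniformly integrable limits in law. Indeed, if $Y_n\preceq X_n$, then $\Ex(|Y_n|-t)_+\leq\Ex(|X_n|-t)_+$ for all $t$. Hence the $Y_n$ are uniformly integrable, and a subsequence converges in law on the closed set $u+\ze^I$. The inequalities pass to the limit for Lipschitz convex $\Phi$, and extend to all convex $\Phi$ by monotone convergence.

For a random vector $B$ in $\re^b$, let $\tilde B$ be the stationary sequence obtained by concatenating independent copies of $B$ and shifting by an independent uniform element of $\{1,\dots,b\}$.

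\begin{lem}\label{lem-block}
If $B$ is integrable and $h(B)\geq b$, then $\tilde B|_I$ is admissible.
\end{lem}

\begin{proof}
We may assume that $B$ is bounded. To see this, condition $B$ on a large cube. Since $h(B)$ is finite, the entropy converges to $h(B)$ as the cube grows. It can therefore be restored by a scalar factor tending to $1$, and we may pass to the limit as above.

Let $n>|I|$ be a prime. We form $X\in\re^{\ze/n\ze}$ from $\lfloor n/b\rfloor$ independent copies of $B$, followed by independent uniform variables on $[0,e]$ in the remaining places, and then apply an independent uniform cyclic shift. The law of $X$ is shift-invariant, $h(X)\geq n$ by concavity of the entropy, and $\|X\|_\infty\leq R$ with $R$ independent of $n$. By the law of large numbers, the average $\bar X$ of the coordinates converges in probability to $c=\Ex\tilde B[0]$ as $n\to\infty$.

Let $\one=(1,\dots,1)$, $V=\one^\perp$ and $\Lambda=V\cap\ze^n$, so that $\det\Lambda=\sqrt n$. The shift acts on $V$ with characteristic polynomial $1+x+\dots+x^{n-1}$, which is irreducible over $\mathbb Q$. Hence $0$ and $V$ are the only invariant lattice subspaces. The component of $X$ along $\one$ lies in an interval of length $2R\sqrt n$, so $h(X-\bar X\one)\geq n-\log(2R\sqrt n)$. Thus
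\[
X'=(2Rn)^{1/(n-1)}(X-\bar X\one)
\]
satisfies $h(X')\geq n+\log\det\Lambda$, and Theorem~\ref{thm-lattice} applies to it.

We regard $I$ as a proper subset of $\ze/n\ze$. Every vector in $\re^I$ is the restriction of a vector in $V$, so $X'|_I$ is admissible, and so is its translate $(X'+c\one)|_I$. These vectors are uniformly bounded, and they converge in law to $\tilde B|_I$ as $n\to\infty$ through the primes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
If $K$ is attainable, then $K_n+\ze^n=\re^n$, so $\vol K_n\geq1$ and $h(K)\geq0$.

Suppose $h(K)\geq1$, and fix $f$ and $I$. We have $\vol K_b\geq e^b$ for all $b$, so Lemma~\ref{lem-block} applies to a uniform point $B$ of $K_b$. Let $\Phi$ be the distance to the compact convex set $K|_I$. Then $\Phi(\tilde B|_I)$ is bounded uniformly in $b$. It vanishes unless $I$ meets more than one block, which happens with probability at most $|I|/b$. Hence the infimum of $\Phi$ on $f|_I+\ze^I$ is $O(1/b)$ for every $b$, and this closed coset meets $K|_I$. The compact sets
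\[
\{x\in K\mid x[j]-f[j]\in\ze\text{ for }j\in I\}
\]
are thus nonempty, and they decrease as $I$ grows. They have a common point $x$, and $g=f-x$ is the required quantization.

The set $[-\frac12,\frac12]^\ze$ is attainable and has $h=0$. For the other constant, let $0<\theta<1$, and let $K$ consist of the sequences whose absolute values have average at most $\theta/2$ on every interval of $b^2$ consecutive times. The signal $f\equiv\frac12$ shows that $K$ is not attainable. Divide $\ze$ into blocks of length $b$. Each interval above meets at most $b+1$ blocks, so $K$ contains every sequence whose $\ell^1$ norm on each block is at most $\theta b^2/(2b+2)$. Therefore
\[
h(K)\geq\log\frac{\theta b^2}{b+1}-\frac1b\log b!\longrightarrow1+\log\theta\qquad(b\to\infty),
\]
and the limit is arbitrarily close to $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-noise}]
Take $B=(X[1],\dots,X[b])$. As $b\to\infty$, the vectors $\tilde B|_I$ converge in law to $X|_I$. They are uniformly integrable, because each coordinate has the law of $X[0]$. Hence $X|_I$ is admissible.

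For $I=[-\ell,\ell]$, choose $Y_\ell\in f|_I+\ze^I$ with $Y_\ell\preceq X|_I$. By the limit argument at the beginning of this section and a diagonal procedure, a subsequence converges in law on every finite window to a process $Y\in f+\ze^\ze$ with $Y\preceq X$. We set $g=f-Y$.

Independent centered Laplace variables with $\Ex|X[j]|=\theta/2$ have entropy rate $1+\log\theta$. If $\theta<1$, the conclusion fails for $f\equiv\frac12$ and $\Phi(x)=|x[0]|$.
\end{proof}

We use Vaaler's theorem \cite{V} in the following form. If $l_i$ are finitely many linear forms on a $d$-dimensional Euclidean space, and $q=\sum l_i^2$ is positive definite, then
\begin{equation}\label{eq-Vaaler}
\vol\{x\mid|l_i(x)|\leq1\text{ for all }i\}\geq2^d(\det q)^{-1/2}.
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor-band}]
The two inequalities define an error bound $K$. We identify $\re^n$ with the $n$-periodic sequences, and let $V'$ be the subspace with frequencies $|\xi|<\beta n/2$. Convolution with $\psi$ annihilates its orthogonal complement $V''$, so
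\[
K_n\supset(V'\cap[-\varepsilon,\varepsilon]^n)+(V''\cap[-R,R]^n).
\]
By \eqref{eq-Vaaler}, $\vol K_n\geq(2\varepsilon)^{\dim V'}(2R)^{\dim V''}$. Since $\dim V'=\beta n+O(1)$, we obtain $h(K)\geq\beta\log2\varepsilon+(1-\beta)\log2R=1$.
\end{proof}

\section{Proof of Theorems~\ref{thm-mask} and \ref{thm-dyadic}}\label{sec-Fourier}

We use the standard inner product on $\re^n$, so that $|x|^2=n\sum_\xi|\Fo x[\xi]|^2$. We denote the standard basis by $\delta_j$, and the group of cyclic shifts by $\Gamma$.

\begin{proof}[Proof of Theorem~\ref{thm-mask}]
Let $V_P$ be the space of real signals with spectrum in $\Xi_P$, and let $k=\deg P=\dim V_P$. The orthogonal complements of the invariant lattice subspaces $E\neq\re^n$ correspond to the nonzero ideals of $\mathbb Q[x]/(x^n-1)$, so they are exactly the spaces $V_P$. Division by the monic polynomial $P$ shows that the projections of $\delta_0,\dots,\delta_{k-1}$ form a basis of the projection $\Lambda_P$ of $\ze^n$ to $V_P$. The Vandermonde formula gives
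\begin{equation}\label{eq-det}
\det\Lambda_P=n^{-k/2}|\disc P|^{1/2}.
\end{equation}

The projection of $M_t=\{x\mid|\Fo x|\leq tw\}$ to $V_P$ is a product of discs of radius $\sqrt{2n}\,tw[\xi]$, one for each pair $\pm\xi$, and of intervals of length $2\sqrt n\,tw[\xi]$ for $\xi\in\Xi_P\cap\{0,n/2\}$. Its volume is at most $\prod_{\xi\in\Xi_P}\sqrt{2\pi n}\,tw[\xi]$. If $M_t+\ze^n=\re^n$, this volume is at least \eqref{eq-det}, which proves the lower bound.

Now set $t=\sqrt{\pi e/2}\,\kappa(w)$. The Fisher matrix of a density $\rho$ is $J=4\int\nabla\sqrt\rho\otimes\nabla\sqrt\rho$. It is convex in $\rho$, and Stam's inequality (see \cite{DCT}) gives, after a linear change of variables,
\begin{equation}\label{eq-Stam}
h(\rho)\geq\tfrac12\log\det(2\pi e\,J^{-1}).
\end{equation}
The density $a^{-1}\cos^2(\pi s/2a)$ on $[-a,a]$ has Fisher information $\pi^2/a^2$. In the real orthonormal Fourier basis, we choose independent coordinates with this density, taking $a=\sqrt n\,tw[\xi]$ at frequency $\pm\xi$. The resulting vector lies in $M_t$. Its Fisher matrix $J_0$ is diagonal in this basis, with entries $\pi^2/(nt^2w[\xi]^2)$, and it commutes with $\Gamma$. After a uniform random shift we obtain $X\in M_t$ with invariant law and Fisher matrix at most $J_0$.

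Let $E^\perp=V_P$. The conditional densities of $X$ given $P_EX$ have Fisher matrices whose average is at most $J_0|_{V_P}$. By \eqref{eq-Stam} and the concavity of $\log\det$,
\[
h(X)-h(P_EX)\geq\sum_{\xi\in\Xi_P}\log\frac{\sqrt{2\pi en}\,tw[\xi]}\pi
=k+\sum_{\xi\in\Xi_P}\log\bigl(\sqrt n\,\kappa(w)w[\xi]\bigr).
\]
By \eqref{eq-det} and the definition of $\kappa(w)$, this is at least $k+\log\det\Lambda_P$. Theorem~\ref{thm-lattice} gives $Y\in f+\ze^n$ with $Y\preceq X$. Testing with the distance to $M_t$, we find $Y\in M_t$ almost surely.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-dyadic}]
Let $V_k$ be the space of real signals with spectrum in $\Xi_k$, and write $d=d_k$. Thus $V_0$ consists of the constants, and for $k\geq1$ the space $V_k$ is defined by $x[j+d]=-x[j]$.

For $k\geq1$, the integer signals $\delta_j-\delta_{j+d}$, $j=1,\dots,d$, are orthogonal to $V_0,\dots,V_{k-1}$. Their Fourier coefficients on $\Xi_k$ are $\frac2ne^{-2\pi ij\xi/n}$, so their projections to $V_k$ are mutually orthogonal and have length $2\sqrt{d/n}$. Let $\Lambda_k$ be the lattice generated by these projections, and let $\Lambda_0$ be generated by the projection of $\delta_1$ to $V_0$. In all cases
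\[
(\det\Lambda_k)^{1/d}\leq2\sqrt{d/n}.
\]
The shift preserves $\Lambda_k$, and $0$ and $V_k$ are the only invariant lattice subspaces. This is clear for $k=0$, and for $k\geq1$ it follows from the irreducibility of $x^d+1$.

Consider the invariant convex body
\[
B_k=\{x\in V_k\mid|\Fo x|\leq4w,\ \|x\|_\infty\leq4\sigma_k\}.
\]
We apply \eqref{eq-Vaaler} on $V_k$ to the forms $x[j]/\sigma_k$, $j=1,\dots,d$, together with the real orthonormal Fourier coordinates divided by $\sqrt n\,w[\xi]$. If all of them are at most $4$ in modulus, then $x\in B_k$. Since $\sum_{j=1}^dx[j]^2=\frac dn|x|^2$, the sum of their squares has eigenvalues
\[
\frac1{nw[\xi]^2}\biggl(1+\frac{d\,w[\xi]^2}{\sigma_k^2}\biggr),\qquad\xi\in\Xi_k.
\]
The second factor has arithmetic mean $2$. By \eqref{eq-levels}, the eigenvalues have geometric mean at most $2n/d$. Hence
\[
(\vol B_k)^{1/d}\geq8\sqrt{d/2n}\geq e\,(\det\Lambda_k)^{1/d},
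\]
and Theorem~\ref{thm-lattice} gives $B_k+\Lambda_k=V_k$.

We now proceed from coarse to fine scales, as in \cite{N}. At step $k=0,\dots,N$, we subtract from the current error an integer combination of the signals defining $\Lambda_k$, chosen so that the component of the error in $V_k$ belongs to $B_k$. This leaves the earlier components unchanged. At the end $f-g\in B_0+\dots+B_N$, which proves the first assertion.

For \eqref{eq-low}, take $w[0]=2^{-N}$ and
\[
w[\xi]=e^2\,2^{-N}\sqrt{d_k}\,\exp\bigl(-2^N/(N|\xi|)\bigr),\qquad\xi\in\Xi_k,\ k\geq1.
\]
The elements of $\Xi_k$ are $2^{N-k}j$ with $j$ odd in $(-2^{k-1},2^{k-1}]$, and $\sum1/|j|\leq k$ by induction on $k$. Thus $2^N/(N|\xi|)$ has mean at most $2k/N\leq2$ on $\Xi_k$, and \eqref{eq-levels} holds. Finally, $\sum_k\sigma_k\leq e^22^{-N}\sum_kd_k=e^2$, and $4e^2<30$.
\end{proof}

\section{Proof of Theorem~\ref{thm-lattice}}\label{sec-lattice}

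We regard lattice points as exponents of Laurent polynomials. Large entropy produces polynomials which vanish to high order at a point, and their Newton polytope gives a covering if the resulting singularity can be isolated. The only obstruction will be an invariant subtorus, which we remove using \eqref{eq-hyp}.

We choose a basis to identify $\Lambda$ with $\ze^d$, keeping the Euclidean norm of $V$. Let $T=(\co^*)^d$, with identity $\one$. A \textit{valuation}\/ means the order of vanishing $v$ along a prime divisor on a smooth variety which maps birationally to $T$. Its \textit{center}\/ $Z(v)$ is the closure of the image of this divisor. Its \textit{log discrepancy}\/ $\alpha(v)$ is one plus the order of the Jacobian along the divisor. For a Laurent polynomial $f$ we have $v(f)\geq0$, with $v(f)>0$ exactly when $f$ vanishes on $Z(v)$. The multiplicity $\ord_\one$ at $\one$ is a valuation with log discrepancy $d$.

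We consider finite formal sums $D=\sum c_i(f_i)$ of nonzero Laurent polynomials with real $c_i\geq0$. We set $v(D)=\sum c_iv(f_i)$ and $\Newt D=\sum c_i\Newt f_i$, where $\Newt f$ is the convex hull of the exponents of $f$. The sum $D$ is \textit{log canonical}\/ (lc) if $v(D)\leq\alpha(v)$ for all $v$. In that case, the centers of the valuations giving equality are its \textit{lc centers}. We use the following standard facts; see \cite[Chapter~9]{La} for background.

\begin{itemize}
\item[(A)] For given $f_i$, the lc condition can be tested, for all $(c_i)$, on finitely many valuations coming from a log resolution. If the $f_i$ vary in fixed finite-dimensional spaces, only finitely many sets $\{(c_i)\mid D\text{ is lc}\}$ occur. (Resolve the family, and use generic smoothness and noetherian induction on the parameter space.)
\item[(B)] An lc sum has finitely many lc centers, and the intersection of two of them is a union of lc centers \cite[Theorem~9.1]{Fu}.
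\item[(C)] Let $D^t=\sum c_i(f_i^t)$, where $f_i^t$ depends polynomially on $t\in\co$ and $f_i^0\neq0$. If $D^0$ is lc, then for all small $t$ we have $v(D^t)\leq\alpha(v)$ whenever $\one\in Z(v)$. (This is the semicontinuity theorem of \cite{DK} for rational $c_i$. By (A), the real case follows by taking convex combinations.)
\item[(D)] If $z\in Z(v)$, then $v(f)\leq\alpha(v)\ord_zf$.
\end{itemize}

The first lemma is an application of the usual $L^2$ method.

\begin{lem}\label{lem-cover}
If $D$ is lc and $\{\one\}$ is an lc center, then $\Newt D+\Lambda=V$.
\end{lem}

\begin{proof}
Choose $v$ with $Z(v)=\{\one\}$ and $v(D)=\alpha(v)=\alpha$. Fix $u\in V$ and $0<\varepsilon<1$, write $x_j=\log|z_j|$, and set
\begin{align*}
\Psi={}&(1-\varepsilon)\sum_ic_i\log|f_i|^2+\varepsilon\alpha\log\sum_j|z_j-1|^2\\
&+\varepsilon\log\Bigl(1+\sum_j|z_j|^2\Bigr)-2u\cdot x.
\end{align*}
The form $i\partial\bar\partial\Psi$ dominates a positive multiple of the Fubini--Study form. Since $D$ is lc, $e^{-\Psi}$ is locally integrable away from $\one$. It is not integrable near $\one$. Indeed, near a general point of the divisor $\{s=0\}$ defining $v$, its pullback times the squared modulus of the Jacobian is at least a constant times $|s|^{-2\alpha}|s|^{2\alpha-2}$.

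Let $\chi$ be a compactly supported smooth function on $T$, equal to $1$ near $\one$. We apply H\"ormander's theorem for $(d,1)$-forms \cite[Corollary~5.3]{De} on the Stein manifold $T$ to $\bar\partial\chi\wedge\bigwedge_jdz_j/z_j$. It gives a function $\eta$ with $\bar\partial\eta=\bar\partial\chi$ and $\int_T|\eta|^2e^{-\Psi}<\infty$, the integral being with respect to Haar measure. The holomorphic function $\chi-\eta$ is not zero, because $\int_T|\chi|^2e^{-\Psi}=\infty$.

Let $\Delta$ be the convex hull of $0$ and the chosen basis, and set
\[
R=(1-\varepsilon)\Newt D+\varepsilon(\alpha+1)\Delta-u,\qquad r(x)=\max_{y\in R}y\cdot x.
\]
Then $\Psi\leq2r(x)+O(1)$, so $\int_T|\chi-\eta|^2e^{-2r(x)}<\infty$. We expand $\chi-\eta$ in a Laurent series and apply Parseval's identity in the angular variables. This gives $a\in\Lambda$ with $\int_{\re^d}e^{2a\cdot x-2r(x)}dx<\infty$. We must have $a\in R$, since otherwise the exponent is positive on an open cone. Letting $\varepsilon\to0$, we conclude that the compact set $\Newt D-u$ meets $\Lambda$.
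\end{proof}

\medskip
We now fix a finite set $A_0\subset\Lambda$. For $A\subset A_0$, let $L_A$ be the span of the monomials $z^a$, $a\in A$, and let $s_A(v)$ be the maximum of $\sum v(f)$ over the bases of $L_A$. A basis is \textit{adapted}\/ to a flag if every member of the flag is spanned by basis vectors. The maximum is attained by any basis adapted to the flag of subspaces $\{v\geq j\}$, and the same holds for any function whose superlevel sets are subspaces. Any two flags have a common adapted basis. In particular:
\begin{itemize}
\item[(E)] Given $v$ and a function $\rho:A\to\re$, there is a basis $(f_a)_{a\in A}$ of $L_A$, adapted to $v$, such that all exponents $a'$ of $f_a$ satisfy $\rho(a')\leq\rho(a)$.
\end{itemize}

A \textit{system}\/ is a family $\lambda=(\lambda_A)$ of nonnegative weights on the nonempty subsets of $A_0$. We set
\[
S_\lambda(v)=\sum_A\lambda_As_A(v),\qquad\tau(\lambda)=\sup_v\frac{S_\lambda(v)}{\alpha(v)},
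\]
and call $v$ \textit{extremal}\/ if it attains the supremum. A \textit{basis sum}\/ of $\lambda$ is $D=\sum_A\lambda_A\sum_{f\in\mathcal B_A}(f)$, where $\mathcal B_A$ is a basis of $L_A$. We have $v(D)\leq S_\lambda(v)$, with equality if the bases are adapted to $v$. Thus, for $c>0$, we have $\tau(\lambda)\leq c$ if and only if $D/c$ is lc for all basis sums $D$. Translations of $T$ preserve each $L_A$, and hence they preserve $S_\lambda$ as well as $\alpha$.

A function $q:A_0\to[0,\infty)$ defines a system $\lambda[q]$, where $\lambda[q]_A$ is the length of $\{s>0\mid\{q>s\}=A\}$. With the convention $\max\emptyset=0$, we have
\begin{equation}\label{eq-layer}
\lambda[q]_A=\Bigl(\min_Aq-\max_{A_0\setminus A}q\Bigr)_+,\qquad\sum_{A\ni a}\lambda[q]_A=q(a).
\end{equation}
We write $H$ for the Shannon entropy.

\begin{lem}\label{lem-entropy}
For a probability distribution $q$ on a finite subset of $\ze^k$,
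\[
S_{\lambda[q]}(\ord_\one)\geq k\bigl(e^{H(q)/k-1}-1\bigr).
\]
\end{lem}

\begin{proof}
We list the points $a$ by decreasing $q(a)$, and order $\ze_{\geq0}^k$ by total degree $|\cdot|$ and then lexicographically. By Gaussian elimination, we can add to each $z^a$ a combination of earlier monomials so that the Taylor expansions at $\one$ of the resulting polynomials $f_a$ have distinct lowest exponents $\beta(a)$. Each set $\{q>s\}$ is an initial segment of the list, so the corresponding $f_a$ form a basis of $L_{\{q>s\}}$. Hence $S_{\lambda[q]}(\ord_\one)\geq\sum q(a)|\beta(a)|$. Denote this sum by $kr$. Since $\beta$ is injective, and geometric distributions maximize the entropy on $\ze_{\geq0}$ for a given mean,
\[
H(q)\leq k\bigl((r+1)\log(r+1)-r\log r\bigr)\leq k\bigl(\log(r+1)+1\bigr).\qedhere
\]
\end{proof}

For a lattice subspace $E$, let $\Lambda_E=\Lambda\cap E$ and $Z_E=\{z\in T\mid z^a=1\text{ for }a\in\Lambda_E\}$. The sets $Z_E$ are exactly the irreducible closed subgroups of $T$.

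\begin{lem}\label{lem-center}
\textup{(i)} There is a finite set $\mathcal V$ of valuations, depending only on $A_0$, such that $\tau(\lambda)=\max_{v\in\mathcal V}S_\lambda(v)/\alpha(v)$ for all $\lambda$.

\textup{(ii)} If $\tau(\lambda)>0$, there is a unique lattice subspace $E=E(\lambda)\neq0$ such that $Z_E$ is the center of an extremal valuation, and the center of every extremal valuation contains a coset of $Z_E$. If $A_0$ and $\lambda$ are $\Gamma$-invariant, then so is $E$.
\end{lem}

\begin{proof}
(i) Each choice of bases determines the set of systems for which its basis sum is lc. By (A), only finitely many such sets occur. We take one choice of bases for each of them, and let $\mathcal V$ consist of $\ord_\one$ and all their test valuations. Suppose $S_\lambda\leq c\,\alpha$ on $\mathcal V$, where $c>0$. Then $\lambda/c$ belongs to all these sets, so $\tau(\lambda)\leq c$.

(ii) Write $\tau=\tau(\lambda)$. Let $v,v'$ be extremal, and let $D$ be a basis sum adapted to both. Then $Z(v)$ and $Z(v')$ are lc centers of $D/\tau$. By (B), each component of their intersection is the center of some $v''$ with $\tau\alpha(v'')=v''(D)\leq S_\lambda(v'')$. Such a $v''$ is extremal.

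Translates of extremal valuations are extremal. Hence there is an extremal center through $\one$. We choose one, $Z$, of least dimension. By the preceding paragraph, $Z$ is contained in every extremal center through $\one$. For $z\in Z$ this gives $Z\subset z^{-1}Z$, and equality follows by dimension. Thus $Z$ is a subgroup, and $Z=Z_E$ with $E\neq0$, since $Z\neq T$. By translation, every extremal center contains a coset of $Z$. Two subgroups with the stated properties contain each other. This proves uniqueness, which implies the invariance.
\end{proof}

\medskip
Let $E\neq0$ be a lattice subspace of codimension $k$. We choose a splitting $\Lambda=\Lambda_E\oplus\ze^k$, and write $a=(x,y)$. Correspondingly, $T=T_E\times Z_E$, and the monomials are $z^x\zeta^y$. Let $A_y=\{x\mid(x,y)\in A\}$. We denote by $\lambda^E$ the system obtained by replacing each $A$ with its nonempty pieces $A_y\times\{y\}$, each with weight $\lambda_A$, and adding the weights of equal sets. Bases for the pieces combine to a basis of $L_A$, so $\tau(\lambda^E)\leq\tau(\lambda)$.

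\begin{lem}\label{lem-cut}
\textup{(i)} If $Z(v)$ contains a coset of $Z_E$, then $S_\lambda(v)\leq\tau(\lambda^E)\alpha(v)$.

Suppose moreover that $\sum_A\lambda_A|A|=1$, $\tau=\tau(\lambda)>0$ and $E=E(\lambda)$.

\textup{(ii)} $E$ is spanned by lattice vectors of length at most $\diam(A_0)/\tau$.

\textup{(iii)} Let $k\geq1$, let $\sigma:\ze^k\to\Lambda_E$ be any map, and for $b\in\Lambda_E$ set $A^b=\{y\mid(b-\sigma(y),y)\in A\}\subset\ze^k$. Then
\[
k\tau\geq\sum_A\lambda_A\sum_bs_{A^b}(\ord_\one).
\]
\end{lem}

\begin{proof}
(i) After a translation we may assume $Z(v)\supset Z_E$. Choose $\gamma\in\ze^k$ such that $y\mapsto\gamma\cdot y$ is injective on the values of $y$ occurring in $A_0$. For $f=\sum_yf_y(z)\zeta^y\neq0$, set
\[
\nu(f)=\min\{\gamma\cdot y\mid f_y\neq0\},\qquad f^t=t^{-\nu(f)}f(z,t^\gamma\zeta).
\]
Then $f^t$ is polynomial in $t$, and $f^0$ is a single term $f_y\zeta^y$. Let $D$ be a basis sum adapted to both $v$ and $\nu$, and define $D^t$ by replacing each $f$ with $f^t$. Since the bases are adapted to $\nu$, the polynomials $f^0$ form bases of the spaces $L_{A_y}\zeta^y$. Hence $D^0/c$ is lc for every $c>\tau(\lambda^E)$.

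For $t\neq0$, the sum $D^t$ is, up to constant factors in the polynomials, the translate of $D$ by an element of $Z_E$. The corresponding translate $v^t$ of $v$ satisfies
\begin{equation}\label{eq-vt}
Z(v^t)\supset Z_E\ni\one,\qquad v^t(D^t)=S_\lambda(v),\qquad\alpha(v^t)=\alpha(v).
\end{equation}
By (C), $S_\lambda(v)\leq c\,\alpha(v)$, which proves (i).

(ii) We apply this construction to an extremal $v$ with $Z(v)=Z_E$, so that $Z(v^t)=Z_E$. The sum $D^0/\tau$ is lc, since $D^0$ is a basis sum of $\lambda$. Deleting the factors $\zeta^y$ from $D^0$ gives a sum $D_0$ on $T_E$. A sum on $T_E$ is lc if and only if its pullback to $T$ is, as one sees by multiplying a log resolution by $Z_E$. Thus $D_0/\tau$ is lc.

We claim that $\{\one\}$ is an lc center of $D_0/\tau$. Otherwise, there is a nonzero Laurent polynomial $g$ on $T_E$ which vanishes at $\one$ but does not vanish identically on any of the finitely many lc centers. By (A), $D_0/\tau+\varepsilon(g)$ is lc for some $\varepsilon>0$. We apply (C) to $D^t/\tau+\varepsilon(g)$ and use \eqref{eq-vt}. This gives $\alpha(v)+\varepsilon v^t(g)\leq\alpha(v)$ for small $t\neq0$, which is impossible because $g$ vanishes on $Z_E$. The claim follows.

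By Lemma~\ref{lem-cover}, the translates of $R=\Newt(D_0/\tau)$ by $\Lambda_E$ cover $E$. As $E$ is connected, any two of them are joined by a chain of intersecting translates. Hence $(R-R)\cap\Lambda_E$ generates $\Lambda_E$. Since $\diam R\leq\diam(A_0)/\tau$, this proves (ii).

(iii) The claim gives a valuation $v_0$ on $T_E$ with center $\{\one\}$ such that
\begin{equation}\label{eq-v0}
\sum_A\lambda_A\sum_ys_{A_y}(v_0)\geq v_0(D_0)=\tau\alpha(v_0).
\end{equation}
Let $f=\sum f_y\zeta^y$ have the Taylor expansion $\sum_\beta f_{(\beta)}(z)(\zeta-\one)^\beta$. For a positive integer $M$, we set
\begin{gather*}
\bar v(f)=\min_yv_0(f_y),\qquad o(f)=\min\{|\beta|\mid f_{(\beta)}\neq0\},\\
v_M(f)=\min_\beta\bigl(Mv_0(f_{(\beta)})+|\beta|\bigr).
\end{gather*}
If $F$ is the divisor defining $v_0$, then $v_M$ is the valuation obtained by blowing up $F\times\{\one\}$ with weights $(M,1,\dots,1)$. Thus $\alpha(v_M)=M\alpha(v_0)+k$. Each $f_{(\beta)}$ is a linear combination of the $f_y$, so $v_M\geq M\bar v+o$.

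Let $A'=\{(x+\sigma(y),y)\mid(x,y)\in A\}$. The span of its monomials has the two decompositions
\[
L_{A'}=\bigoplus_yz^{\sigma(y)}L_{A_y}\zeta^y=\bigoplus_bz^bL_{A^b}.
\]
Hence a basis $\{f'\}$ of $L_{A'}$ adapted to both $\bar v$ and $o$ satisfies
\[
\sum\bar v(f')\geq\sum_ys_{A_y}(v_0),\qquad\sum o(f')\geq\sum_bs_{A^b}(\ord_\one).
\]
The polynomials $f=\sum_yz^{-\sigma(y)}f'_y\zeta^y$ form a basis of $L_A$. Since the center of $v_0$ is $\{\one\}$, we have $v_0(z^{-\sigma(y)}-1)\geq1$, and so $\bar v(f-f')\geq\bar v(f')+1$. If $M$ exceeds all the numbers $o(f')$, it follows that
\[
v_M(f)\geq\min\{v_M(f'),\,M\bar v(f-f')\}\geq M\bar v(f')+o(f').
\]
Summing these inequalities and using \eqref{eq-v0}, we obtain
\[
\tau\bigl(M\alpha(v_0)+k\bigr)\geq S_\lambda(v_M)\geq M\tau\alpha(v_0)+\sum_A\lambda_A\sum_bs_{A^b}(\ord_\one).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-lattice}]
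Fix $0<\theta<1$, and let $m$ be a large integer. The constants below do not depend on $m$. Let $X_m$ be the lattice point nearest to $mX$, which is almost surely unique. Its law $p$ is $\Gamma$-invariant and has finite support $A_0$, with $\diam A_0=O(m)$. Each Voronoi cell has volume $\det\Lambda$, so
\begin{equation}\label{eq-HX}
H(X_m)\geq h(X)+d\log m-\log\det\Lambda.
\end{equation}
By Lemma~\ref{lem-entropy} and \eqref{eq-hyp} with $E=0$,
\begin{equation}\label{eq-start}
\tau(\lambda[p])\geq S_{\lambda[p]}(\ord_\one)/d\geq m-1>\theta m.
\end{equation}
We shall lower $\tau$ to $\theta m$ by conditioning on a noisy observation of $X_m$, chosen to be as weak as possible.

\medskip
\textit{Step 1: the observation.}
Let $G$ be a standard Gaussian vector in $V$, independent of $X$, with density $\varphi$. For a positive semidefinite operator $Q$ commuting with $\Gamma$, we set
\[
W=Q^{1/2}X_m+G,\qquad q_\omega(a)=p(a)\varphi(\omega-Q^{1/2}a),\qquad\lambda(Q)=\int_V\lambda[q_\omega]\,d\omega.
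\]
The system $\lambda(Q)$ is $\Gamma$-invariant, and $\lambda(0)=\lambda[p]$. By \eqref{eq-layer}, it depends continuously on $Q$, and
\begin{equation}\label{eq-marginal}
\sum_{A\ni a}\lambda(Q)_A=p(a),\qquad a\in A_0.
\end{equation}

For a lattice subspace $E$, the system $\lambda(Q)^E$ depends only on the restriction of the quadratic form $Q$ to $E$. Indeed, it is the sum over the cosets $L$ of $E$ of $\int\lambda[q_\omega1_L]\,d\omega$. This integral is unchanged by a rigid motion of the points $Q^{1/2}a$, $a\in L\cap A_0$. It therefore depends on $Q$ only through their mutual distances.

Next we show that $\tau(\lambda(r^2I))=O(1/r)$ for $r>0$. Let $Q=r^2I$, and for given $v$, $\omega$ and $A$, apply (E) with $\rho(a)=|a-\omega/r|$. Up to a monomial factor, $f_a$ is a polynomial of degree at most $C\rho(a)$. By (D), $v(f_a)\leq C\alpha(v)\rho(a)$. Hence
\[
S_{\lambda(Q)}(v)\leq C\alpha(v)\int_V\sum_aq_\omega(a)|a-\omega/r|\,d\omega=C\alpha(v)\,\Ex|G|/r.
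\]

By Lemma~\ref{lem-center}(i), $\tau(\lambda(Q))$ is continuous in $Q$. Thus the set of $Q$ with $\tau(\lambda(Q))\leq\theta m$ is closed, and it contains $r^2I$ for some $r=O(1/m)$. We fix an element $Q$ of this set with \textit{least trace}, and write $\lambda=\lambda(Q)$. Then $\operatorname{tr}Q=O(m^{-2})$, and $Q\neq0$ by \eqref{eq-start}. Moreover $\tau(\lambda)=\theta m$, since otherwise we could decrease $Q$. Let $E=E(\lambda)$. It is a nonzero $\Gamma$-invariant lattice subspace.

\medskip
\textit{Step 2: $Q$ vanishes on $E^\perp$.}
For $0<s<1$, let $Q_s=(1-s)Q+sP_EQP_E$. This operator commutes with $\Gamma$ and defines the same quadratic form on $E$ as $Q$. Hence $\lambda(Q_s)^E=\lambda^E$. If $v\in\mathcal V$ is extremal for $\lambda$, its center contains a coset of $Z_E$, and Lemma~\ref{lem-cut}(i) gives
\[
S_{\lambda(Q_s)}(v)\leq\tau(\lambda^E)\alpha(v)\leq\theta m\,\alpha(v).
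\]
For the remaining $v\in\mathcal V$, the bound $S_{\lambda(Q_s)}(v)\leq\theta m\,\alpha(v)$ holds for small $s$ by continuity. Thus $\tau(\lambda(Q_s))\leq\theta m$ for small $s$. Minimality gives $\operatorname{tr}(P_EQP_E)\geq\operatorname{tr}Q$. Since $Q$ is positive semidefinite, it follows that $QP_{E^\perp}=0$.

\medskip
\textit{Step 3: $E=V$ for large $m$.}
By Lemma~\ref{lem-cut}(ii), $E$ is spanned by lattice vectors of length $O(1)$, so it belongs to a finite list independent of $m$. If the assertion fails, some fixed $E$ of codimension $k\geq1$ occurs for infinitely many $m$. We restrict to these $m$ and fix a splitting $\Lambda=\Lambda_E\oplus\ze^k$. Let $\sigma(y)$ be a point of $\Lambda_E$ nearest to $P_E(0,y)$. Writing $X_m=(x,y)$, we set $U=x+\sigma(y)\in\Lambda_E$. Then $|U-P_EX_m|=O(1)$.

Put $q_{\omega,b}(y)=q_\omega(b-\sigma(y),y)$. The right-hand side in Lemma~\ref{lem-cut}(iii) equals
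\[
\int_V\sum_bS_{\lambda[q_{\omega,b}]}(\ord_\one)\,d\omega.
\]
The total mass of $q_{\omega,b}$ is the joint density of $(W,U)$ at $(\omega,b)$. Its normalization is the conditional law of $y$, which together with $U$ determines $X_m$. Lemma~\ref{lem-entropy} and Jensen's inequality therefore give
\begin{equation}\label{eq-horizontal}
\theta m\geq\exp\bigl(H(X_m\mid W,U)/k-1\bigr)-1.
\end{equation}

In terms of the conditional mutual information,
\[
H(X_m\mid W,U)=H(X_m)-H(U)-I(X_m;W\mid U).
\]
By Step~2, $Q^{1/2}(X_m-U)=Q^{1/2}(P_EX_m-U)=O(1/m)$. Since Gaussians maximize the entropy for a given second moment,
\begin{align*}
I(X_m;W\mid U)&\leq h\bigl(Q^{1/2}(X_m-U)+G\bigr)-h(G)\\
&\leq\tfrac12\Ex|Q^{1/2}(X_m-U)|^2=O(m^{-2}).
\end{align*}
Let $U'$ be independent and uniform on a fundamental parallelepiped of $\Lambda_E$. The vectors $(U+U')/m$ are uniformly bounded and converge to $P_EX$. Their entropies are $H(U)+\log\det\Lambda_E-(d-k)\log m$. Differential entropy is weakly upper semicontinuous for laws on a fixed compact set, so
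\[
H(U)\leq h(P_EX)+(d-k)\log m-\log\det\Lambda_E+o(1).
\]
We combine these estimates with \eqref{eq-HX}, \eqref{eq-hyp} and $\det\Lambda=\det\Lambda_E\det(P_{E^\perp}\Lambda)$, and obtain
\[
H(X_m\mid W,U)\geq k+k\log m-o(1).
\]
Now \eqref{eq-horizontal} gives $\theta m\geq(1-o(1))m$, a contradiction.

\medskip
\textit{Step 4: the convex order.}
For large $m$ we now have an extremal valuation $v$ with center $Z_V=\{\one\}$. Let $\Phi:V\to\re$ be convex. For each $A$, choose a basis $(f_{A,a})_{a\in A}$ as in (E), with $\rho(a)=\Phi(a/m)$, and let $D$ be the resulting basis sum. Then $D/(\theta m)$ is lc and has $\{\one\}$ as an lc center. By Lemma~\ref{lem-cover}, there is $x\in u+\Lambda$ such that
\[
\theta x=\sum_A\sum_{a\in A}\lambda_A\frac{x_{A,a}}m,\qquad x_{A,a}\in\Newt f_{A,a}.
\]
By \eqref{eq-marginal} this is a convex combination, and $\Phi(x_{A,a}/m)\leq\Phi(a/m)$. Hence
\[
\Phi(\theta x)\leq\sum_ap(a)\Phi(a/m)=\Ex\Phi(X_m/m).
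\]
Moreover, $\theta x$ lies within $O(1/m)$ of the convex hull $K'$ of the support of $X$. We let $m\to\infty$ and then $\theta\to1$. It follows that the finite set $B=(u+\Lambda)\cap K'$ contains a point $x$ with $\Phi(x)\leq\Ex\Phi(X)$.

As $\Phi$ ranges over the convex functions, the vectors $(\Phi(x)-\Ex\Phi(X))_{x\in B}$ thus form a convex cone in $\re^B$ which is disjoint from the open positive orthant. By separation, there is a probability vector $(\pi_x)_{x\in B}$ such that $\sum\pi_x\Phi(x)\leq\Ex\Phi(X)$ for all convex $\Phi$. This is the law of the required $Y$.

For the last assertion of the theorem, take $X$ uniform on $K$. Only $E=0$ occurs in \eqref{eq-hyp}, and the condition is $\vol K\geq e^d\det\Lambda$. We have just shown that every coset $u+\Lambda$ then meets $K'=K$.
\end{proof}

\end{document}
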